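# Optimal Estimation of the Connectivity Matrix of a Degree Corrected Network below the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many networks are too sparse, and their communities too weakly separated, for clustering to succeed. We ask whether the connectivity matrix $P$ of the degree-corrected mixed membership (DCMM) model can still be estimated. Let $d$ be the order of the average degree, let $\lambda$ be the common order of the nontrivial eigenvalues of $P$, and let $\delta$ measure how much the degree distributions of the communities differ. We assume that the number of communities is fixed, $d$ is bounded below, no degree parameter exceeds a constant multiple of the average, and each community contains a constant fraction of pure nodes of typical degree. When the signal-to-noise ratio $\tau=d\lambda^2$ is at most $(1-\gamma)(1-d/n)$ for a fixed $\gamma>0$, we show that the minimax error for $P$ has exact order

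$$
\lambda\min\Big\{1,\ \frac{1}{\sqrt n\,\tau\delta^3}\Big\}\qquad\text{or}\qquad \lambda\min\Big\{1,\ \frac{\log^2(\log n/(\tau\delta^2))}{\log^2 n}\Big\},
$$

according as all nodes are pure or mixed memberships are allowed. In particular, there are regimes in which $P$ can be estimated with vanishing relative error although no procedure clusters the nodes asymptotically better than chance. The lower bounds come from a new inequality that controls the distance between two random graphs by the moments of their latent distributions.

## 1 Introduction

An analyst often cares less about the community of each individual than about how the communities interact. An epidemiologist needs contact rates between groups, and a social scientist wants to know how segregated a population is. The usual route to such quantities is to cluster the nodes first. This route fails when the network carries too little information about any single node.

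The standard setting for these questions is the stochastic block model (Holland et al., 1983), together with its mixed membership (Airoldi et al., 2008) and degree-corrected (Karrer and Newman, 2011) extensions. The DCMM model of Jin et al. (2024) contains all three. Each node $i\in[n]$ has a degree parameter $\theta_i>0$ and a probability vector $\pi_i\in\mathbb R^K$, and is called *pure* if $\pi_i$ is a standard basis vector. We observe a symmetric adjacency matrix $X$ with zero diagonal and independent entries

$$
X_{ij}\sim\text{Bernoulli}(H_{ij})\quad(i<j),\qquad H_{ij}=\theta_i\theta_j\,\pi_i^TP\pi_j . \tag{1}
$$

The connectivity matrix $P$ is symmetric and nonnegative with unit diagonal.

This paper determines the optimal rate for $P$ when the signal-to-noise ratio $\tau=d\lambda^2$ is below one. Section 2 states the assumptions. Section 3 gives the estimators and the matching lower bounds, Section 4 gives examples, and Section 5 lists what remains open. The proofs are in the appendices.

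Existing rates for $P$ in the DCMM model are obtained from eigenvectors (Mao et al., 2021; Jin et al., 2024; Noskov and Panov, 2023, without degree correction). Jiang and Fan (2024) made $P$ the object of a minimax analysis and asked for better estimators at low signal. Their theory requires $\tau\gg\log n$. At the other end lies the Kesten–Stigum threshold, at $\tau$ of order one. Below it, the symmetric two-community block model permits neither clustering nor consistent parameter estimation (Mossel et al., 2015). Clustering also fails there for degree parameters drawn independently of the labels (Gulikers et al., 2018).

Unequal degrees are known to change this picture. The closest result is due to Bickel et al. (2011). They estimate a fixed block model, without degree correction, at rate $n^{-1/2}$ under rank conditions that exclude equal degrees. They also prove identifiability, without rates, for more general kernels. Zhang et al. (2016) study the disappearance of the threshold by the cavity method. We know of no minimax rate for $P$ below the threshold when the degree parameters or mixed memberships are unknown. Under Assumption 1 below, our contributions are:

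1. the minimax rate for $P$, with no logarithmic gap, for pure and for mixed memberships (Theorems 3.1–3.3);
2. a proof that $P$ can be estimable when clustering is impossible (Theorem 3.4);
3. a moment comparison inequality for latent position graphs (Theorem 3.5).

For $K=2$ the lower bounds hold arbitrarily close to the exact Kesten–Stigum threshold of a sparse graph. For $K\ge3$, our $\tau$ agrees with the Kesten–Stigum ratio up to a constant factor.

## 2 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma_k(\cdot)$ for the $k$th largest singular value. Fix integers $J\ge K\ge2$ and constants $c_0,\gamma\in(0,1)$. The constants $c,C$, and the meaning of "large $n$", depend only on these four numbers.

The scale parameters $\rho,\lambda\in(0,1/2]$ and $\delta\in[0,1]$ may vary with $n$. Put

$$
d=n\rho,\qquad \tau=d\lambda^2,\qquad x_i=\theta_i\pi_i/\sqrt\rho,\qquad t_i=\frac1d\sum_{j=1}^nH_{ij},
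$$

where $H_{ii}$ is given by the formula in (1). Thus $t_i$ is the relative expected degree of node $i$. The *degree moment matrix* $A\in\mathbb R^{J\times K}$ has entries

$$
A_{rk}=\frac1n\sum_{i=1}^n t_i^{\,r}\,x_i(k),\qquad r\in[J],\ k\in[K].
$$

**Assumption 1.**

- (a) $\theta_i\le\sqrt\rho/c_0$ for all $i$.
- (b) Each community has at least $c_0n$ pure nodes with $\theta_i\ge c_0\sqrt\rho$.
- (c) $\|P-\mathbf 1\mathbf 1^T\|\le\lambda/c_0$ and $\sigma_K(P)\ge c_0\lambda$.
- (d) $\sigma_K(A)\ge c_0\delta$.

By (a) and (b), the average degree has order $d$. The remaining nodes may have arbitrarily small degrees and arbitrary memberships, with no separation from the pure nodes. We ask for many pure nodes because, in our regime, the edges of one node carry only a bounded amount of information about its membership. Condition (c) allows $P$ to be indefinite. Together, (a)–(c) imply that the Kesten–Stigum ratio $\mathrm{KS}(H)=\sigma_2(H)^2/\sigma_1(H)$ has order $\tau$.

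Condition (d) takes the place of the usual spectral condition. Column $k$ of $A$ lists moments of the degree distribution of community $k$, with node $i$ weighted by $x_i(k)$. So $\delta$ measures how far these $K$ distributions are from linear dependence.

Let $\mathcal Q_{\rm mix}$ be the class of models satisfying Assumption 1, and let $\mathcal Q_{\rm pure}$ be the subclass in which every node is pure. The loss is

$$
\mathrm{err}(\hat P,P)=\min_{\sigma}\max_{a,b}|\hat P_{\sigma(a)\sigma(b)}-P_{ab}|,
$$

where $\sigma$ ranges over permutations of $[K]$. Estimators may be randomized. The trivial estimator $\mathbf 1\mathbf 1^T$ has error $O(\lambda)$, so the meaningful quantity is the relative error $\mathrm{err}/\lambda$. Define

$$
r_{\rm pure}=1\wedge\frac1{\sqrt n\,\tau\delta^3},\qquad \Gamma=\log\frac{\log n}{\tau\delta^2},\qquad r_{\rm mix}=1\wedge\frac{\Gamma^2}{\log^2n},
$$

with both rates equal to one when $\delta=0$.

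## 3 Main Results

### 3.1 Estimators for $P$

We replace the eigenvectors of $X$ by powers of the degrees. Averaging these over the neighbors of node $i$ gives a very noisy but nearly unbiased linear image of $x_i$, which we call a *view*. Vertex hunting is then carried out on moments of the views.

**Algorithm 1: Estimation of $P$.** The input includes an integer $L\ge2$.

1. Draw disjoint, uniformly random node sets $V_*,V_c,V_0$ of size $\lfloor n/4\rfloor$ and $V_1,\dots,V_L$ of size $\lfloor n/(4L)\rfloor$.
2. For $j\notin V_*$, let $N_j=\sum_{k\in V_*}X_{jk}$. Set $z_j(0)=1$ and
$$z_j(r)=\frac{N_j(N_j-1)\cdots(N_j-r+1)}{(\rho|V_*|)^r},\qquad z_j=(z_j(1),\dots,z_j(J))^T.$$
3. For $0\le\ell\le L$, compute
$$\hat M_\ell=\frac1{\rho|V_\ell||V_0|}\sum_{j\in V_\ell,\,k\in V_0}X_{jk}z_jz_k^T .$$
Let $U\in\mathbb R^{J\times K}$ contain orthonormal eigenvectors of $\hat M_0$ for its $K$ eigenvalues of largest magnitude. Put $M_\ell=U^T\hat M_\ell U$.
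4. For $i\in V_c$ and $\ell\in[L]$, form the view
$$Y_i^\ell=M_\ell^{-1}\frac1{\rho|V_\ell|}\sum_{j\in V_\ell}X_{ij}U^Tz_j .$$
5. Obtain $\hat R\in\mathbb R^{K\times K}$ from Algorithm 2 or Algorithm 3.
6. Put $\tilde P=\hat R^TM_0\hat R$. Return $\hat P_{ab}=|\tilde P_{ab}|/(\tilde P_{aa}\tilde P_{bb})^{1/2}$, clipped to $[1-\lambda/c_0,\,1+\lambda/c_0]$. If any step is undefined, return $\mathbf 1\mathbf 1^T$.

**Algorithm 2: Vertex hunting with pure nodes ($L=2$).**

1. Compute $\hat T_r=|V_c|^{-1}\sum_{i\in V_c}z_i(r)\,Y_i^1(Y_i^2)^T$ for $0\le r<J$.
2. Among the matrices $\hat S_q=(\sum_{r}q^r\hat T_r)\hat T_0^{-1}$, $q\in[JK^2]$, choose one that maximizes the smallest distance between two of its $K$ eigenvalues.
3. Return a matrix $\hat R$ whose columns are its real right eigenvectors.

**Algorithm 3: Vertex hunting with mixed nodes ($L$ even).**

1. For $u\in\mathbb R^K$, put $\hat m_0(u)=1$ and $\hat m_k(u)=|V_c|^{-1}\sum_{i\in V_c}\prod_{\ell=1}^ku^TY_i^\ell$.
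2. Write $\Psi(s)=\mathrm{Ch}_{L/2}(1-2s)^2=\sum_{k=0}^L\psi_ks^k$, where $\mathrm{Ch}_p$ is the Chebyshev polynomial of degree $p$. Let
$$\mathcal U=\Big\{u:\ \hat m_1(u)=c_0^3/2,\quad \hat m_2(u)\le2,\quad \sum_k\psi_k\hat m_k(u)\le2\Big\}.$$
3. Choose $u_1,\dots,u_K\in\mathcal U$ to maximize $|\det[u_1,\dots,u_K]|$. Return $\hat R=[u_1,\dots,u_K]^{-T}$.

Node splitting, alignment of views and simultaneous diagonalization are borrowed from the method of moments of Anandkumar et al. (2012, 2014). Carpentier et al. (2021) used Chebyshev polynomials to locate an atom at the edge of a mixing distribution. The following population identity explains the construction.

**Proposition 3.1.** *Let Assumption 1 hold with $\delta>0$, and let $U$ be an orthonormal basis of the column space of $A$. Put $M=U^TAPA^TU$ and $Y_i=M^{-1}U^TAPx_i$. The $Y_i$ generate a cone with $K$ extreme rays. If the columns of $R$ generate these rays, then $R^TMR$, rescaled to unit diagonal, equals $P$ up to relabeling.*

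**Theorem 3.1.** *Suppose $d\ge c_0$ and $\tau\le1$. For large $n$, Algorithms 1 and 2 satisfy*
$$\sup_{\mathcal Q_{\rm pure}}\mathbb E\,\mathrm{err}(\hat P,P)\le C\lambda\,r_{\rm pure}.$$

**Theorem 3.2.** *Suppose $d\ge c_0$ and $\tau\le1$. Let $L$ be the largest even integer not exceeding $\log n/(4\Gamma)$, and return $\mathbf 1\mathbf 1^T$ if $L<2$. For large $n$, Algorithms 1 and 3 satisfy*
$$\sup_{\mathcal Q_{\rm mix}}\mathbb E\,\mathrm{err}(\hat P,P)\le C\lambda\,r_{\rm mix}.$$

**Remark 1.** The estimator of Theorem 3.1 needs a bounded number of passes over the edges, followed by linear algebra in fixed dimension. It does not use $\delta$, and it uses $\lambda$ only for clipping.

### 3.2 Lower Bounds for $P$

**Theorem 3.3.** *Suppose $c_0$ is sufficiently small in terms of $K$ and $\gamma$, and $\tau\le(1-\gamma)(1-\rho)$. For large $n$,*
$$
\inf_{\hat P}\sup_{\mathcal Q_{\rm pure}}\mathbb E\,\mathrm{err}(\hat P,P)\ge c\lambda\,r_{\rm pure},\qquad
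\inf_{\hat P}\sup_{\mathcal Q_{\rm mix}}\mathbb E\,\mathrm{err}(\hat P,P)\ge c\lambda\,r_{\rm mix}.
$$
*If $K=2$, both bounds remain true when the classes are restricted to models with $|\mathrm{KS}(H)-\tau|\le\gamma\tau$.*

When also $d\ge c_0$, the upper and lower bounds match. The relative error can then be made to vanish on $\mathcal Q_{\rm pure}$ if and only if $\tau\delta^3\gg n^{-1/2}$. It can be made to vanish on $\mathcal Q_{\rm mix}$ if and only if $\tau\delta^2=n^{-o(1)}$. The rate $r_{\rm pure}$ has the same form as the rate of Abraham et al. (2023) for two-state hidden Markov models near independence, with degrees in the role of emissions.

These conditions are weaker than those needed for clustering. For a pure model with labels $k_i$, let $\mathrm{acc}(\hat k)=\max_\sigma n^{-1}\#\{i:\sigma(\hat k_i)=k_i\}$. Guessing achieves $1/K$.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3,*
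$$\sup_{\hat k}\ \inf_{\mathcal Q_{\rm pure}}\mathbb E\,\mathrm{acc}(\hat k)\le\frac1K+C\,(\delta\vee n^{-1/6}).$$

Thus, if $d\ge c_0$, $\tau$ is of constant order and $n^{-1/6}\ll\delta\ll1$, then $P$ is estimable on a class on which clustering cannot beat chance.

To prove Theorem 3.3 we follow Jiang and Fan (2024) in writing the model as a random dot product graph. They move one node. We must change the distribution of all nodes at once, and we cannot reveal the memberships of other nodes without losing the dependence on $\delta$.

Fix groups $g(i)\in[K]$, weights $a_1,\dots,a_K\in(0,1]$, and laws $\mu=(\mu_1,\dots,\mu_K)$ on the unit ball of $\mathbb R^{K-1}$. Draw $s_i\sim\mu_{g(i)}$ independently and set

$$
H_{ij}=\rho\,a_{g(i)}a_{g(j)}\,(1+\lambda s_i^Ts_j). \tag{2}
$$

Let $\mathbb P_\mu$ be the marginal law of the graph. Call $\mu$ *$\delta$-admissible* if each $\mu_g$ has mean of norm at most $\delta$ and satisfies $\mu_g\ge\frac12\mu_g^\circ$ for some probability measure $\mu_g^\circ$ of mean zero. For two families $\mu,\mu'$, let

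$$
\Delta_k=\max_g\ \sup_p\Big|\int p\,d(\mu_g-\mu_g')\Big|,
$$

where $p$ ranges over homogeneous polynomials of degree $k$ with $|p|\le1$ on the unit ball.

**Theorem 3.5.** *If $\tau\le(1-\gamma)(1-\rho)$ and $\mu,\mu'$ are $\delta$-admissible, then for large $n$,*
$$
\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\mu'})^2\le Cn\sum_{k\ge1}\Delta_k^2\Big[\frac{C\tau}{k}\Big(\delta^2+\sqrt{k/n}\Big)\Big]^k .
$$

Apart from the term $\sqrt{k/n}$, this is the familiar moment matching bound for $n$ independent Gaussian observations with signal-to-noise ratio $\tau\delta^2$ (Cai and Low, 2011). Here it holds although the rows of $X$ are dependent.

## 4 Examples

**A fixed sparse model.** Fix a nonsingular $P$. Let the vectors $\sqrt n\,\theta_i\pi_i$ be drawn independently from a compactly supported law that gives positive mass to each open coordinate half-axis. Suppose the $K$ limiting degree distributions described after Assumption 1 are linearly independent. Compactly supported measures are determined by their moments, so the limit of $A$ has rank $K$ for some $J$.

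With probability tending to one, Assumption 1 then holds with $d=\delta=1$, $\lambda=1/2$ and some $c_0$. The error is $O_{\mathbb P}(n^{-1/2})$ if all nodes are pure, and $O_{\mathbb P}((\log\log n/\log n)^2)$ in general. The conclusion is unaffected by multiplying all degrees by a small constant. It therefore holds even for graphs with no giant component.

**Two communities with nearly equal degrees.** Let $K=J=2$ and let all nodes be pure. Write $\bar t_k$ for the average of $t_i$ over community $k$ with weights $\theta_i^2$. Then $\det A=A_{11}A_{12}(\bar t_2-\bar t_1)$, so $\sigma_2(A)\asymp|\bar t_1-\bar t_2|$. For fixed $d$ and $\lambda$ below the threshold, $P$ becomes uniformly estimable exactly when this relative difference is much larger than $n^{-1/6}$.

## 5 Discussion

Degree heterogeneity is usually removed by normalization before $P$ is estimated. Our results show that below the Kesten–Stigum threshold it determines the minimax rate. They also show that allowing mixed memberships turns a polynomial rate into a logarithmic one.

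We have not treated the degree parameters because the communities hardly affect them in this regime. Since $H_{ij}=\theta_i\theta_j(1+O(\lambda))$ and $\lambda\le d^{-1/2}$, the usual rank-one estimate has bias at most of the order of its standard deviation.

Several questions remain. Our constants depend on $K$ and $\gamma$, so the results do not cover growing $K$ or the critical window. Assumption 1(a) excludes hubs. Algorithm 3 is tuned using $\tau\delta^2$ and $c_0$. Finally, the estimators were designed for transparent proofs, and we have not tested them numerically.

## Appendix A. Basic Results

In this appendix and in Sections B.2 and B.3, Assumption 1 holds, $d\ge c_0$, $\tau\le1$, $\delta>0$ and $2\le L\le\log n$. With $\bar x=n^{-1}\sum_ix_i$, we have

$$
H_{ij}=\rho x_i^TPx_j\le C\rho,\qquad \|x_i\|_1\le 1/c_0,\qquad \bar x(k)\ge c_0^2,\qquad \frac1n\sum_ix_ix_i^T\succeq c_0^3I. \tag{3}
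$$

Clipping ensures that $\mathrm{err}(\hat P,P)\le2\lambda/c_0$ always. This also settles the upper bounds when $\delta=0$.

**Lemma A.1.** *Let $V$ be one of $V_c,V_0,\dots,V_L$, let $0\le r\le J$, and let $|f_j|\le1$ be deterministic. Then*
$$
\mathbb E\Big(\frac1{|V|}\sum_{j\in V}z_j(r)f_j-\frac1n\sum_{j}t_j^rf_j\Big)^2\le\frac C{|V|},\qquad
\mathbb P\Big(\frac1{|V|}\sum_{j\in V}|z_j|^2>C\Big)\le\frac C{|V|}.
$$

Let $\mathcal G$ be the $\sigma$-field generated by Steps 1–3 of Algorithm 1.

**Lemma A.2.** *There are a $\mathcal G$-measurable event $\mathcal E$, random variable $Z\ge0$ and matrix $B$ with*
$$\mathbb P(\mathcal E^c)+\mathbb E[Z^2\mathbf 1_{\mathcal E}]\le \frac{CL^2}{n\tau\delta^4}$$
*such that the following hold on $\mathcal E$.*

- *(i) $Z\le1$ and $|V_c|^{-1}\sum_{i\in V_c}|z_i|^2\le C$.*
- *(ii) $B$ is invertible, and $M_0=B(P+E_0)B^T$ with $\|E_0\|\le C\lambda Z$.*
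- *(iii) Given $\mathcal G$, the vectors $y_i^\ell=B^TY_i^\ell$ are independent, and*
$$|\mathbb E[y_i^\ell\mid\mathcal G]-x_i|\le CZ,\qquad \mathbb E[|y_i^\ell|^2\mid\mathcal G]\le v:=\frac{CL}{\tau\delta^2}.$$

**Lemma A.3.** *Let $\tilde P=D(I+G)^T(P+E)(I+G)D$, where $D$ is diagonal and invertible, $\|G\|\le\eta$, $\|E\|\le\lambda\eta$, and $\eta\le c$. Then the matrix $\hat P$ of Step 6 satisfies $\max_{a,b}|\hat P_{ab}-P_{ab}|\le C\lambda\eta$.*

### A.1 Proofs of Basic Lemmas

**Proof of Lemma A.1.** Condition on the partition. The $z_j$ are then independent. The $r$th factorial moment of $N_j$ is the sum of $H_{jk_1}\cdots H_{jk_r}$ over distinct $k_1,\dots,k_r\in V_*$. Hence
$$\mathbb Ez_j(r)=(x_j^TP\bar x_*)^r+O(1/n),$$
where $\bar x_*$ is the average of $x_k$ over $V_*$. Also $\mathbb EN_j^{4r}\le C(1+d)^{4r}\le Cd^{4r}$, so $\mathbb E|z_j|^4\le C$. Chebyshev's inequality gives the second claim.

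For the first claim, the conditional variance of the average is at most $C/|V|$. It remains to replace $\bar x_*$ by $\bar x$, and the average over $V$ by the average over $[n]$. Each replacement has mean square error at most $C/|V|$, because the sets are uniformly random and the summands are bounded. Finally, $x_j^TP\bar x=t_j$. ∎

**Proof of Lemma A.2.** Put $A_\ell=|V_\ell|^{-1}\sum_{j\in V_\ell}z_jx_j^T$. Let $\mathcal E_0$ be the event that $\|A_\ell-A\|\le c_0\delta/10$ for all $\ell$ and that the average of $|z_j|^2$ over each of $V_c,V_0,\dots,V_L$ is at most $C$. By Lemma A.1, $\mathbb P(\mathcal E_0^c)\le CL^2/(n\delta^2)$.

Steps 2, 3 and 4 use disjoint sets of edges. Given Steps 1–2, on $\mathcal E_0$, the matrix $\hat M_\ell$ has total variance at most $C/(\rho|V_\ell||V_0|)\le CL/(nd)$. Its mean is $A_\ell PA_0^T$, except for an $O(1/n)$ contribution of the missing diagonal when $\ell=0$. Therefore

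$$
Z:=\frac{\max_\ell\|\hat M_\ell-A_\ell PA_0^T\|}{\lambda\delta^2}\qquad\text{satisfies}\qquad \mathbb E[Z^2\mathbf 1_{\mathcal E_0}]\le\frac{CL^2}{n\tau\delta^4}.
$$

Let $\mathcal E=\mathcal E_0\cap\{Z\le c\}$ for a small $c$. The probability bound and (i) follow.

On $\mathcal E$, the matrix $A_0PA_0^T$ has rank $K$ and $K$th singular value at least a fixed multiple of $\lambda\delta^2$. By Wedin's $\sin\Theta$ theorem, the angles between the column spaces of $U$ and $A_0$ are $O(Z)$. So $\sigma_K(U^TA_0)\ge\sigma_K(A_0)/2$, and every $B_\ell:=U^TA_\ell$ has $\sigma_K(B_\ell)\ge c_0\delta/4$. Taking $B=B_0$, we may write
$$M_\ell=B_\ell(P+E_\ell)B^T,\qquad\|E_\ell\|\le C\lambda Z .$$
This proves (ii) and shows that $\|(P+E_\ell)^{-1}\|\le C/\lambda$. Now

$$
y_i^\ell=(P+E_\ell)^{-1}B_\ell^{-1}\frac1{\rho|V_\ell|}\sum_{j\in V_\ell}X_{ij}U^Tz_j .
$$

Different pairs $(i,\ell)$ use different edges. The conditional mean is $(P+E_\ell)^{-1}Px_i=x_i+O(Z)$. The total conditional variance is at most $C(\lambda\delta)^{-2}/(\rho|V_\ell|)\le CL/(\tau\delta^2)$. Since $\tau\delta^2\le1$, this proves (iii). ∎

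**Proof of Lemma A.3.** The column sums of $I+G$ are $1+O(\eta)$. After absorbing them into $D$, we may assume $\mathbf 1^T(I+G)=\mathbf 1^T$ and $\|G\|\le C\eta$. Then $(I+G)^T\mathbf 1\mathbf 1^T(I+G)=\mathbf 1\mathbf 1^T$. Since $\|P-\mathbf 1\mathbf 1^T\|\le C\lambda$,
$$(I+G)^T(P+E)(I+G)=P+O(\lambda\eta).$$
The normalization in Step 6 removes $D$, fixes $P$, and is Lipschitz near $P$. Clipping does not increase the error. ∎

## Appendix B. Proofs of Main Theorems and Propositions

### B.1 Proof of Proposition 3.1

The matrix $B=U^TA$ is invertible, $M=BPB^T$, and $Y_i=B^{-T}x_i$. The $x_i$ generate the nonnegative orthant. Hence, up to the order of its columns, $R=B^{-T}D$ for a positive diagonal $D$. It follows that $R^TMR=DPD$. ∎

### B.2 Proof of Theorem 3.1

Let $\varepsilon=(\sqrt n\,\tau\delta^3)^{-1}$. Because of clipping, we may assume $\varepsilon\le1$. All nodes are pure, so $D_r=n^{-1}\sum_it_i^rx_ix_i^T$ is diagonal. On $\mathcal E$,
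$$B^T\hat T_rB=|V_c|^{-1}\sum_{i\in V_c}z_i(r)\,y_i^1(y_i^2)^T.$$
By Lemma A.2, this matrix has total conditional variance at most $Cv^2/n$. Its conditional mean is within $CZ$ of $|V_c|^{-1}\sum_iz_i(r)x_ix_i^T$, which Lemma A.1 compares with $D_r$. Therefore $Z':=\delta^{-1}\max_r\|B^T\hat T_rB-D_r\|$ satisfies

$$
\mathbb E[Z'^2\mathbf 1_{\mathcal E}]\le\frac C{\delta^2}\Big(\frac1{n\tau^2\delta^4}+\frac1{n\tau\delta^4}+\frac1n\Big)\le C\varepsilon^2 .
$$

Work on $\mathcal E\cap\{Z+Z'\le c\}$, whose complement has probability at most $C\varepsilon^2$.

For a node of community $k$ we have $t_i=x_i(k)(P\bar x)_k$. So $A_{r+1,k}=(P\bar x)_kD_r(k,k)$, and $c\le A_{1k}\le C$. Using $D_0\succeq c_0^3I$, we obtain

$$
B^T\hat S_qB^{-T}=\mathrm{diag}(f_1(q),\dots,f_K(q))+O(\delta Z'),\qquad f_k(q)=\sum_{r=0}^{J-1}\frac{A_{r+1,k}}{A_{1k}}\,q^r. \tag{4}
$$

For $k\ne l$, the coefficient vector of $f_k-f_l$ is $A(e_k/A_{1k}-e_l/A_{1l})$. It has norm at least $c\delta$ by Assumption 1(d). The Vandermonde matrix of any $J$ points of $[JK^2]$ has a bounded inverse. Hence, for a small constant $c'$, the inequality $|f_k(q)-f_l(q)|<c'\delta$ holds for at most $J-1$ values of $q$. There are fewer than $K^2$ pairs $(k,l)$, so some $q$ separates all of them by $c'\delta$.

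By (4) and Gershgorin's theorem, the eigenvalues of each $\hat S_q$ can be matched to the numbers $f_k(q)$ within $C\delta Z'$. The selected $q$ therefore separates the $f_k(q)$ by at least $c'\delta/2$. Its Gershgorin discs are disjoint and centered on the real line, so its eigenvalues are real and simple.

Consider a unit eigenvector of the matrix (4) for the eigenvalue near $f_k(q)$. The eigenvalue equation shows that each coordinate $l\ne k$ is $O(Z')$. Thus $B^T\hat R=(I+O(Z'))D$ up to the order of the columns, for an invertible diagonal $D$. Lemmas A.2(ii) and A.3 give $\mathrm{err}(\hat P,P)\le C\lambda(Z+Z')$. Taking expectations, the risk is at most $C\lambda(\varepsilon+\varepsilon^2)$. ∎

### B.3 Proof of Theorem 3.2

If $L$ is below a large constant, then $r_{\rm mix}\ge c$ and clipping suffices. Otherwise $L^{-2}\asymp r_{\rm mix}$ and $\Gamma\le\frac18\log n$. Since $\Gamma\ge\log\log n$,

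$$
C^L=n^{o(1)},\qquad v^L\le(Ce^\Gamma)^L\le n^{1/4+o(1)},\qquad \tau\delta^4\ge(\tau\delta^2)^2\ge n^{-1/4}.
$$

*Moments.* Put $\hat{\mathcal T}_k=|V_c|^{-1}\sum_{i\in V_c}y_i^1\otimes\cdots\otimes y_i^k$ and $\mathcal T_k=n^{-1}\sum_ix_i^{\otimes k}$. Split the error into conditional variance, conditional bias, and the error from sampling $V_c$. Lemma A.2 gives, for $k\le L$,

$$
\mathbb E\big[\|\hat{\mathcal T}_k-\mathcal T_k\|_F^2\mathbf 1_{\mathcal E}\big]\le C^k\Big(\frac{v^k}n+\mathbb E[Z^2\mathbf 1_{\mathcal E}]+\frac1n\Big)\le n^{-3/4+o(1)} .
$$

So with probability at least $1-n^{-1/4+o(1)}$, the event $\mathcal E$ holds, and $Z$ and all these errors are at most $n^{-1/4}$. We work on this event. Its complement contributes $o(\lambda L^{-2})$ to the risk.

Write $w=B^{-1}u$, so that $\hat m_k(u)=\langle\hat{\mathcal T}_k,w^{\otimes k}\rangle$. We have $\sum_k|\psi_k|=\mathrm{Ch}_{L/2}(3)^2\le6^L$. Hence, uniformly over bounded $w$,

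$$
\sum_k\psi_k\hat m_k(u)=\frac1n\sum_i\Psi(w^Tx_i)+o(1). \tag{5}
$$

*The feasible set.* Let $\hat x=\hat{\mathcal T}_1$ and $b=c_0^3/2$. By (3), $c_0^2/2\le\hat x(k)\le C$.

Suppose $w\ge0$ and $w^T\hat x=b$. Then $w_k\le c_0$ for all $k$, so $0\le w^Tx_i\le1$ for all $i$. Since $\Psi\le1$ on $[0,1]$, we get $Bw\in\mathcal U$.

Conversely, let $Bw\in\mathcal U$. The constraint $\hat m_2\le2$ and (3) give $|w|\le C$. In particular, $\mathcal U$ is compact. By (5), $n^{-1}\sum_i\Psi(w^Tx_i)\le3$. If $w_k<0$, then at least $c_0n$ nodes have $w^Tx_i\le-c_0|w_k|$. Now $\Psi\ge0$, and $\mathrm{Ch}_p(1+s)\ge1+p^2s$ for $s\ge0$. Therefore
$$c_0\big(1+c_0L^2|w_k|/2\big)^2\le3 .$$
It follows that $w_k\ge-CL^{-2}$ for every $k$.

*The maximizer.* Let $W=b^{-1}\mathrm{diag}(\hat x)B^{-1}[u_1,\dots,u_K]$. Its columns sum to one, and its entries are at least $-\eta$, where $\eta=CL^{-2}$. The choice $W=I$ is feasible, so $|\det W|\ge1$.

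Each column has $\ell_1$ norm at most $1+2K\eta$. By Hadamard's inequality, each has $\ell_2$ norm at least $1-C\eta$. Since $\|\cdot\|_\infty\ge\|\cdot\|_2^2/\|\cdot\|_1$, each column is within $C\eta$ of a standard basis vector. These basis vectors are distinct because $|\det W|\ge1$. After reordering, $W=I+O(\eta)$, and
$$B^T\hat R=b^{-1}\mathrm{diag}(\hat x)W^{-T}=(I+O(\eta))\,b^{-1}\mathrm{diag}(\hat x).$$
Lemmas A.2(ii) and A.3 give $\mathrm{err}(\hat P,P)\le C\lambda L^{-2}$. ∎

### B.4 Proof of Theorem 3.3

The classes grow as $\delta$ decreases. At $\delta=n^{-1/6}$ we have $r_{\rm pure}=1$ and $r_{\rm mix}\ge1/9$. So we may assume $\delta\ge n^{-1/6}$. Fix a small constant $\kappa=\kappa(K,\gamma)\le1/(4K)$, and write $\mathsf D_s$ for a point mass at $s$.

**A family of pure priors.** For $u\in[0,2\kappa]$, let $w(u)=(\frac1K+u,\frac1K-u,\frac1K,\dots,\frac1K)$. Apply Gram–Schmidt in $L^2(w(u))$, starting from the constant function. This gives vectors $v_k=v_k(u)\in\mathbb R^{K-1}$, smooth in $u$, with

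$$
\sum_kw_kv_k=0,\qquad\sum_kw_kv_kv_k^T=I,\qquad v_k^Tv_l=\frac{\mathbf 1\{k=l\}}{w_k}-1 .
$$

Let $\alpha=(1-\kappa)/\max_{k,u}|v_k(u)|\le1$. Split the nodes into $K$ groups whose sizes differ by at most one. Set $a_g=1-\kappa g/K$ and $m_g=v_g(0)/(4Ka_g)$. Then $\sum_ga_gm_g=0$, the $m_g$ are affinely independent, and $|m_g^Tv_k|\le1/2$. Define

$$
\mu_g^u=\sum_kw_k\,(1+\delta\,m_g^Tv_k)\,\mathsf D_{\alpha v_k}. \tag{6}
$$

This family is $\delta$-admissible. Its mean $\alpha\delta m_g$ does not depend on $u$. Its second moment matrix is $\alpha^2I+\alpha^2\delta\sum_kw_k(m_g^Tv_k)v_kv_k^T$.

**The pure pair.** Compare $u=\kappa$ with $u=\kappa+\varepsilon$, where $\varepsilon=c_1r_{\rm pure}$ and $c_1\le\kappa$. We have $\Delta_1=0$ and $\Delta_2\le C\delta\varepsilon$. A polynomial of degree $k$ bounded by one on the unit ball has gradient at most $k^2$ there (Kellogg, 1928). So $\Delta_k\le Ck^2\varepsilon$ for all $k$. Since $\delta^2+\sqrt{k/n}\le2\sqrt k\,\delta^2$, Theorem 3.5 gives

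$$
\mathrm{TV}^2\le Cn\varepsilon^2\big[\delta^2(\tau\delta^2)^2+(\tau\delta^2)^3\big]\le Cn\varepsilon^2\tau^2\delta^6\le Cc_1^2 .
$$

We choose $c_1$ so that $\mathrm{TV}\le1/2$.

**The mixed pair.** Let $L=\lceil8\log n/(\Gamma\wedge\log n)\rceil$, $y_0=0$ and $y_1=1/(4L^2)$. Note that $y_1\asymp r_{\rm mix}$. By the extremal property of Chebyshev polynomials, every polynomial $p$ of degree at most $L$ satisfies

$$
|p(0)|\le\Big(\frac{1+\sqrt{y_1}}{1-\sqrt{y_1}}\Big)^L\sup_{[y_1,1]}|p|\le3\sup_{[y_1,1]}|p| .
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[y_1,1]$, of total variation at most $3$, with $\int p\,d\varsigma=p(0)$ for all such $p$. The measures $\mathsf D_0+\mathsf D_{y_1}+\varsigma_-$ and $\mathsf D_{y_1}+\varsigma_+$ have the same mass, which is at most $4$. Normalize them to probability measures $\nu_0$ and $\nu_1$. These share their first $L$ moments, including a mean $\bar y$. Moreover, $\nu_h$ is supported on $[y_h,1]$ and gives mass at least $1/4$ to $y_h$.

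Under hypothesis $h\in\{0,1\}$, take (6) with $u=0$ and replace $\mathsf D_{\alpha v_1}$ by the law of $\zeta(y)\alpha v_1$, where

$$
y\sim\nu_h,\qquad \zeta(y)=\frac{1-\kappa y}{1-\kappa\bar y}.
$$

Since $\mathbb E\zeta(y)=1$, the means are unchanged and both families are $\delta$-admissible. The simplex with vertices $\zeta(y_h)\alpha v_1,\alpha v_2,\dots,\alpha v_K$ contains the origin, and hence contains the support.

Now $\Delta_k=0$ for $k\le L$, and $\Delta_k\le2$ for all $k$. For $k>L$ and large $n$, the bracket in Theorem 3.5 is at most
$$C\Gamma e^{-\Gamma}+Cn^{-1/2}\le e^{-(\Gamma\wedge\log n)/4}.$$
Hence $\mathrm{TV}^2\le Cn\cdot n^{-2}$, and again $\mathrm{TV}\le1/2$.

**The priors concentrate on the classes.** For any of the priors above, let $s^{(1)},\dots,s^{(K)}$ be the vertices of its simplex. Let $S$ be the matrix with columns $(1,s^{(k)})$, and put $D=\mathrm{diag}\big((1+\lambda|s^{(k)}|^2)^{1/2}\big)$. Both $S$ and $S^{-1}$ are bounded. Model (2) is the DCMM model with

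$$
P=D^{-1}S^T\mathrm{diag}(1,\lambda,\dots,\lambda)\,SD^{-1},\qquad x_i=a_{g(i)}DS^{-1}\binom1{s_i}. \tag{7}
$$

This $P$ is nonrandom, has entries at least $1/3$, and satisfies Assumption 1(c). Every $\theta_i$ has order $\sqrt\rho$, and every vertex has probability at least $1/(16K)$. So (a) holds, and (b) holds with probability $1-O(1/n)$. Under (6), all nodes are pure.

For (d), let $\bar a=K^{-1}\sum_ga_g$. Since $\sum_ga_gm_g=0$, the vector $n^{-1}\sum_ja_{g(j)}s_j$ has mean square $O(1/n)$. The same is therefore true of $\max_i|t_i-\bar aa_{g(i)}|$. Up to an error of mean square $O(1/n)$, the first $K$ rows of $A$ equal

$$
\frac1K\big[(\bar aa_g)^r\big]_{r,g}\ \mathrm{diag}(a_g)\ \big[\,1\ \ \alpha m_g^T\,\big]_{g}\ \mathrm{diag}(1,\delta,\dots,\delta)\ S^{-T}D .
$$

Every factor other than $\mathrm{diag}(1,\delta,\dots,\delta)$ has a bounded inverse. Hence Assumption 1 holds with probability at least $1-C/(n\delta^2)$, provided $c_0$ is small in terms of $K$ and $\kappa$.

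If $K=2$, then $|s_i|=1+O(\kappa)$. The nonzero eigenvalues of $H/d$ are those of

$$
\frac1n\sum_ia_{g(i)}^2\begin{pmatrix}1&\sqrt\lambda s_i\\ \sqrt\lambda s_i&\lambda s_i^2\end{pmatrix}
=\begin{pmatrix}1+O(\kappa)&\sqrt\lambda\,O(\kappa)\\ \sqrt\lambda\,O(\kappa)&\lambda(1+O(\kappa))\end{pmatrix},
$$

where the equality holds with probability tending to one and with absolute constants. So $\mathrm{KS}(H)=\tau(1+O(\kappa))$, which meets the extra restriction when $\kappa$ is small.

**The connectivity matrices are separated.** By (7),

$$
\Phi(P):=-\sum_{k\ne l}\log P_{kl}=(K-1)\sum_k\log\big(1+\lambda|s^{(k)}|^2\big)-\sum_{k\ne l}\log\big(1+\lambda s^{(k)T}s^{(l)}\big).
$$

The function $\Phi$ is invariant under relabeling and is Lipschitz on matrices with entries at least $1/3$. It therefore suffices to separate its values.

For (6), $\Phi=(K-1)\sum_kf(w_k)$, where $f(w)=\log(1+\chi/w)$ and $\chi=\lambda\alpha^2/(1-\lambda\alpha^2)$. Since $f''\ge\chi/2$ on $(0,1]$, we have $d\Phi/du\ge\chi u$. So the pure pair is separated by $c\lambda\varepsilon$.

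For the mixed pair, recall that $v_1^Tv_l=-1$ for $l\ne1$. Stretching the first vertex thus increases both terms of $\Phi$, the first at rate at least $c\lambda$. So the mixed pair is separated by $c\lambda y_1$.

**Conclusion.** In each case, the two mixtures are within $1/2$ in total variation, and their connectivity matrices are at distance at least $c\lambda r$, where $r$ is the claimed rate. The loss satisfies the triangle inequality. So under one of the two priors, any estimator errs by at least $c\lambda r/2$ with probability at least $1/4$. That prior gives mass $o(1)$ to models outside the class. ∎

### B.5 Proof of Theorem 3.4

Again assume $\delta\ge n^{-1/6}$, and use the prior (6) with $u=0$. Given $\hat k$, put $\hat s_i=\alpha v_{\hat k_i}$ and $\Xi=n^{-1}\sum_i\hat s_is_i^T$. We have $\mathbf 1\{k=l\}=(1+v_k^Tv_l)/K$, and every permutation of the $v_k$ is induced by an orthogonal map. Hence $\mathrm{acc}(\hat k)\le1/K+C\|\Xi\|_F$.

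By Cauchy–Schwarz, and then Lemma C.1 below with $N=n$,

$$
\mathbb E\|\Xi\|_F^2=\frac1{n^2}\sum_{i,j}\mathbb E\big[\hat s_i^T\hat s_j\,\mathbb E(s_i^Ts_j\mid X)\big]\le\Big(\frac1{n^2}\sum_{i,j}\mathbb E\big[\mathbb E(s_i^Ts_j\mid X)^2\big]\Big)^{1/2}\le(\mathbb E\,\mathcal O^2)^{1/2}\le C\delta^2 .
$$

So the expected accuracy under the prior is at most $1/K+C\delta$. The prior gives mass at most $C/(n\delta^2)\le C\delta$ to models outside $\mathcal Q_{\rm pure}$. ∎

## Appendix C. Proof of Theorem 3.5

We first show that the graph says little about the latent positions. We then bound the effect of changing the law of one node. Finally, a symmetrization shows that these effects add in quadrature.

### C.1 The overlap of two posterior samples

Consider model (2) on $N$ nodes, with $\mu$ $\delta$-admissible and

$$
\beta:=\frac{N\rho\lambda^2}{1-\rho}\le1-\gamma^2 . \tag{8}
$$

Let $\mathbf s,\mathbf s'$ be independent draws from the posterior given the graph, and write $\langle\cdot\rangle$ for their expectation given the graph. Define

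$$
O_g=\frac1N\sum_{j:\,g(j)=g}s_js_j'^T,\qquad \mathcal O=\sum_g\|O_g\|_F .
$$

**Lemma C.1.** *For all $k\ge1$, $(\mathbb E\,\mathcal O^k)^{1/k}\le C(\delta^2+\sqrt{k/N})$.*

**Proof.** We use a second moment argument, as in the non-reconstruction proofs of Banks et al. (2016). Let $Q$ be the law of the graph when $\lambda=0$. Let $\Lambda_{\mathbf s}$ be the likelihood ratio with respect to $Q$ given the positions, and let $\Lambda$ be its prior mean. Put $\omega_{gh}=\rho a_ga_h/(1-\rho a_ga_h)\le\rho/(1-\rho)$. Then

$$
\mathbb E_Q\Lambda_{\mathbf s}\Lambda_{\mathbf s'}=\prod_{i<j}\big(1+\lambda^2\omega_{g(i)g(j)}(s_i^Ts_j)(s_i'^Ts_j')\big)\le\exp\Big(\frac{\lambda^2N^2}2\sum_{g,h}\omega_{gh}\,\mathrm{tr}(O_g^TO_h)\Big)\le e^{\beta N\mathcal O^2/2}.
$$

The first inequality uses that the added diagonal terms are nonnegative.

The triple (graph, $\mathbf s$, $\mathbf s'$) has density $\Lambda_{\mathbf s}\Lambda_{\mathbf s'}/\Lambda$ with respect to the product of $Q$ and two copies of the prior. Also $\mathbb P(\Lambda\le\epsilon)\le\epsilon$. Write $\mathbb P_0,\mathbb E_0$ for two independent prior draws. Then, for any $\epsilon>0$,

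$$
\mathbb P(\mathcal O>r)\le\epsilon+\epsilon^{-1}\,\mathbb E_0\big[e^{\beta N\mathcal O^2/2}\mathbf 1\{\mathcal O>r\}\big]. \tag{9}
$$

Bounding the mean and variance of each $O_g$ gives $\mathbb E_0\mathcal O\le r_0:=\delta^2+\sqrt{K/N}$. Changing one pair $(s_j,s_j')$ changes $\mathcal O$ by at most $2/N$. For $r\ge4r_0/\gamma^2$, McDiarmid's inequality therefore gives

$$
\mathbb P_0(\mathcal O>r)\le e^{-N(r-r_0)^2/2}\le e^{-(1-\gamma^2/2)Nr^2/2}.
$$

By (8) and integration by parts, the expectation in (9) is at most $Ce^{-\gamma^2Nr^2/4}$. Taking $\epsilon=e^{-\gamma^2Nr^2/8}$ gives $\mathbb P(\mathcal O>r)\le Ce^{-\gamma^2Nr^2/8}$ for these $r$. The moment bound follows. ∎

### C.2 The information about one node

Add to this graph a node of group $g$ with position $s\sim\mu_g$. Let $\nu$ be a signed measure of total mass zero with bounded density $\phi=d\nu/d\mu_g$. Suppose $|\int p\,d\nu|\le\Delta_k$ for all homogeneous $p$ of degree $k$ bounded by one on the unit ball. Let $S$ be the conditional expectation of $\phi(s)$ given the enlarged graph.

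**Lemma C.2.** $\displaystyle \mathbb ES^2\le C\sum_{k\ge1}\Delta_k^2\Big[\frac{C\beta}k\Big(\delta^2+\sqrt{k/N}\Big)\Big]^k.$

**Proof.** Let $(X_j)_{j\le N}$ be the row of the new node, and let $Q$ now denote its law when $\lambda=0$. Put
$$h_j=\rho a_ga_{g(j)},\qquad \xi_j=\frac{X_j-h_j}{1-h_j},\qquad\omega_j=\frac{h_j}{1-h_j}.$$
Under $Q$, the $\xi_j$ are independent and centered, with variance $\omega_j$ and $|\xi_j|\le1$. Given $s$ and the old graph, the row has $Q$-density $f_s=\langle\prod_j(1+\lambda\xi_js^Ts_j)\rangle$. Bayes' rule gives

$$
\mathbb ES^2=\mathbb E\,\mathbb E_Q\frac{(\int f_s\,d\nu)^2}{\int f_s\,d\mu_g},
$$

where the outer expectation is over the old graph.

*The denominator.* We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Apply Jensen's inequality under the centered measure $\mu_g^\circ$. The linear terms vanish, so
$$\int f_s\,d\mu_g\ge\tfrac12\exp\Big(-\lambda^2\sum_j\xi_j^2\Big).$$

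*Removing the weight.* Since $e^{\lambda^2\xi_j^2}\le1+2\lambda^2\xi_j^2$ and $\lambda\le1/2$, all real $p,q$ satisfy
$$\mathbb E_Q\big[e^{\lambda^2\xi_j^2}(p+q\xi_j)^2\big]\le(1+4\lambda^2\omega_j)(p^2+2\omega_jq^2).$$
Inequalities between positive semidefinite forms are preserved by tensor products, and $\lambda^2\sum_j\omega_j\le\beta\le1$. So any multilinear $F=\sum_{T\subseteq[N]}F_T\prod_{j\in T}\xi_j$ satisfies
$$\mathbb E_Q\big[e^{\lambda^2\sum_j\xi_j^2}F^2\big]\le e^4\sum_T2^{|T|}F_T^2\prod_{j\in T}\omega_j.$$
Take $F=\int f_s\,d\nu$, for which $F_\emptyset=0$, and write each $F_T^2$ using two posterior samples. This gives

$$
\mathbb ES^2\le2e^4\sum_{k\ge1}2^k\,\mathbb E\Big\langle\iint e_k(b)\,d\nu(s)\,d\nu(s')\Big\rangle,\qquad b_j=\lambda^2\omega_j\,(s^Ts_j)(s'^Ts_j'), \tag{10}
$$

where $e_k$ here denotes the $k$th elementary symmetric polynomial.

*The symmetric polynomials.* The weight $\omega_j$ depends on $j$ only through its group. So for $s,s'$ in the unit ball, $|\sum_jb_j|\le\beta\mathcal O$ and $\sum_jb_j^2\le\beta^2/N$. For complex $z$ we have $|1+zb_j|\le\exp(b_j\operatorname{Re}z+|z|^2b_j^2/2)$. Cauchy's estimate for the coefficients of $\prod_j(1+zb_j)$, at radius $r=k/(\beta(\mathcal O+\sqrt{k/N}))$, yields

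$$
|e_k(b)|\le r^{-k}\exp\Big(r\beta\mathcal O+\frac{r^2\beta^2}{2N}\Big)\le\Big[\frac{e^{3/2}\beta}{k}\Big(\mathcal O+\sqrt{k/N}\Big)\Big]^k .
$$

The polynomial $e_k(b)$ is homogeneous of degree $k$ in each of $s$ and $s'$. Integrating in one variable at a time, the double integral in (10) is at most $\Delta_k^2$ times this bound. Lemma C.1 completes the proof. ∎

### C.3 Symmetrization with twin nodes

Let $\mu^t=(1-t)\mu+t\mu'$, which is $\delta$-admissible. For $0<t<1$, let $\phi_i$ be the bounded density $d(\mu'_{g(i)}-\mu_{g(i)})/d\mu^t_{g(i)}$, evaluated at $s_i$. For any function $F$ of the graph with $|F|\le1$,

$$
\frac d{dt}\mathbb E_tF=\sum_{i=1}^n\mathbb E_t[F\phi_i]. \tag{11}
$$

Bounding each term separately would lose a factor $\sqrt n$. We avoid this with a version of the ghost sample device from empirical process theory.

Partition $[n]$ into at most $C$ blocks of size at most $\gamma n$, and fix a block $\mathcal B$. For each $i\in\mathcal B$, add a twin node $i'$ in the same group, with an independent position drawn from $\mu^t_{g(i)}$. Generate all new edges according to (2). Define $\phi_{i'}$ in the same way as $\phi_i$. Let $S_i$ and $S_{i'}$ be the conditional expectations of $\phi_i$ and $\phi_{i'}$ given the enlarged graph.

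The variable $\phi_{i'}$ is centered and independent of the original graph. Hence

$$
\sum_{i\in\mathcal B}\mathbb E_t[F\phi_i]=\mathbb E_t\Big[F\sum_{i\in\mathcal B}(\phi_i-\phi_{i'})\Big]=\mathbb E_t\Big[F\sum_{i\in\mathcal B}(S_i-S_{i'})\Big].
$$

Exchanging the labels $i$ and $i'$ preserves the joint law of the positions and the enlarged graph. It changes the sign of $S_i-S_{i'}$ and leaves $S_j-S_{j'}$ unchanged for $j\ne i$. These differences are therefore orthogonal, and

$$
\Big|\sum_{i\in\mathcal B}\mathbb E_t[F\phi_i]\Big|\le\Big(4\sum_{i\in\mathcal B}\mathbb E_tS_i^2\Big)^{1/2}.
$$

Deleting node $i$ from the enlarged graph leaves $N$ nodes, with $n\le N\le(1+\gamma)n$. So $\beta\le(1+\gamma)(1-\gamma)$, which is (8), and also $\beta\le4\tau$. Lemma C.2, applied with $\nu=\mu'_{g(i)}-\mu_{g(i)}$, bounds every $\mathbb E_tS_i^2$ by a constant times the series in Theorem 3.5, uniformly in $t$. Summing over the blocks, integrating (11) over $t\in(0,1)$, and taking the supremum over $F$ proves the theorem. ∎
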